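# Robust Hölder continuity and strong domination for vector optimization problems on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give necessary and sufficient conditions for the stability of nonconvex vector optimization problems on compact subsets of $\mathbb R^n$. For continuous data, we prove that if the solution mapping is continuous on a $C^k$-neighborhood of a problem, then it is Hölder of order $1/k$ in the Hausdorff distance. For $C^2$ multiobjective programs with inequality constraints and the Mangasarian-Fromovitz condition, we characterize by pointwise conditions when the strong domination property of Hu and Xue holds uniformly under small perturbations. In that case its order can always be taken to be two. For convex programs in this class, the property is also necessary for continuity on a $C^2$-neighborhood. Finally, for $C^2$ problems whose weak solutions are interior and satisfy Smale's rank assumption, we characterize Lipschitz continuity of the global solution set on a $C^2$-neighborhood.

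**MSC:** 49K40; 90C29; 90C31

**Keywords:** vector optimization; solution mapping; Hölder continuity; strong domination property; second-order condition

## 1 Introduction

A basic question in vector optimization is how far the efficient solutions can move when the objective and the feasible set are perturbed. Qualitative results give continuity of the solution mapping; see, for example, [1]. Quantitative results give Hölder or Lipschitz estimates, usually under much stronger assumptions.

Bednarczuk [2, 3] obtained upper Hölder estimates from containment and growth conditions. Li and Li [4] proved Hölder continuity under strong convexity. Hu and Xue [5] replaced strong convexity by a strong domination property and obtained the upper half of the estimate. Related work treats condition numbers of convex problems [6], second-order sensitivity [7] and upper Hölder estimates under nondegeneracy at infinity [8]. Generic smooth problems were studied by Smale [9], de Melo [10] and Wan [11]. These results leave open whether strong domination is needed, how it can be checked from the data, and exactly which problems have Lipschitz solution sets.

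In scalar optimization the corresponding questions have complete answers once stability is required to be *robust*, that is, to hold for all nearby problems. These answers are Kojima's theorem on strong stability [12] and the theories of tilt stability [13] and uniform quadratic growth [14]. They concern a single solution. An efficient set is usually a continuum, and a small perturbation can cause a point of it to be dominated from far away.

We prove three such characterizations for global efficient sets.

1. For a continuous objective on a compact subset of $\mathbb R^n$, continuity of the solution mapping on a $C^k$-neighborhood is equivalent to two-sided Hölder continuity of order $1/k$ (Theorem 3.1). For $k=2$ the order $1/2$ is optimal, even along smooth perturbations.

2. For $C^2$ programs with inequality constraints and the Mangasarian-Fromovitz condition, robust strong domination of any order is equivalent to robust strong domination of order two. It is also equivalent to a qualitative uniqueness property under quadratic perturbations, and to a pointwise criterion on the unperturbed data (Theorem 4.1). Multipliers need not be unique. For convex programs, robust continuity already forces these properties (Theorem 4.2), which gives a converse to the approach of [5].

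3. For $C^2$ problems whose weak solutions are interior and satisfy the rank assumption of [9], robust Lipschitz continuity is equivalent to an explicit condition on first and second derivatives (Theorem 5.1). This condition can hold when strong domination fails for every order.

To our knowledge these characterizations are new. The closest earlier result is that of Kojima, whose second-order condition is the case of one objective in Theorem 4.1. The proofs borrow two devices: perturbation by bump functions, as in [15], and the fixed point argument familiar from the theory of Chebyshev sets.

Section 2 fixes the notation. Section 3 treats continuous data, Section 4 treats strong domination for smooth programs, and Section 5 treats Lipschitz continuity.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$ be a closed Euclidean ball. Let $Y$ be a normed space ordered by a closed convex pointed cone $C$ with nonempty interior. We write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in\operatorname{int}C$. Fix $e$ with $e+\mathbb B_Y\subset C$, and let
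$$\xi(y)=\min\{t\in\mathbb R: y\le te\}$$
be the Gerstewitz function. It is sublinear, monotone and $1$-Lipschitz, and $\xi(y+te)=\xi(y)+t$. Moreover, $\xi(y)\le0$ means $y\le0$, and $\xi(y)<0$ means $y<0$.

A *problem* is a pair $(f,\Phi)$, where $f:\Omega\to Y$ is continuous and $\Phi\subset\Omega$ is nonempty and compact:
$$(\mathrm{VOP})\qquad C\text{-}\min f(x)\quad\text{subject to }x\in\Phi .$$
Its solution set $S(f,\Phi)$ consists of the $x\in\Phi$ such that $y\in\Phi$ and $f(y)\le f(x)$ imply $f(y)=f(x)$. Its weak solution set $WS(f,\Phi)$ consists of the $x\in\Phi$ such that no $y\in\Phi$ has $f(y)<f(x)$. We omit $\Phi$ when it is fixed. The optimal value set is $V=f(S)$, and $d_H$ is the Hausdorff distance.

The merit function
$$u_f(x)=-\min_{y\in\Phi}\xi\big(f(y)-f(x)\big)\ge0,\qquad x\in\Phi,$$
vanishes exactly on $WS(f)$; compare [16]. Hence $WS(f)$ is compact, and $f\mapsto WS(f)$ has closed graph for uniform convergence. By compactness, every problem has the domination property [17]:

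(DP) for each $x\in\Phi$ there is $z\in S(f)$ with $f(z)\le f(x)$.

**Definition 2.1** ([5]) The *strong global domination property* (SGDP) of order $\beta>0$ with constant $c>0$ holds on $S$ (resp. $WS$) if for each $x\in\Phi$ there is $x_0\in S(f)$ (resp. $WS(f)$) with
$$f(x_0)+c|x-x_0|^\beta e\le f(x).$$

The definition in [5] uses a ball in place of $e$. The two forms agree up to a factor $\|e\|$ in the constant.

**Definition 2.2** A *tie* is a pair $(x,y)$ with $x\in WS(f)$, $y\in\Phi\setminus\{x\}$ and $f(y)\le f(x)$. The problem has *quadratic growth* with constant $c>0$ if
$$\xi\big(f(y)-f(x)\big)\ge c|y-x|^2\qquad\text{for all }x\in WS(f),\ y\in\Phi. \tag{2.1}$$

In a tie, $y$ is also a weak solution. If there are no ties, then $S=WS$.

**Definition 2.3** Problems $(f,\Phi)$ and $(f',\Phi')$ are *$(a,b)$-close* if each $x\in\Phi$ has a *partner* $x'\in\Phi'$ with $|x-x'|\le a$ and $\|f(x)-f'(x')\|\le b$, and each $x'\in\Phi'$ has such a partner in $\Phi$.

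Let $\|\cdot\|_k$ be the norm of $C^k(\Omega)$, and put
$$\mathcal N_k(\delta)=\{f+he:\ h\in C^k(\Omega,\mathbb R),\ \|h\|_k<\delta\}.$$
Here $f$ itself need not be smooth. Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $|z|\le1/2$ and $0$ for $|z|\ge1$, and put $\chi_{x,r}=\chi((\cdot-x)/r)$. There is a constant $\Gamma=\Gamma(k,\Omega)$ such that
$$\|\chi_{x,r}\|_k\le\Gamma r^{-k},\qquad \big\||\cdot-x|^2\big\|_k\le\Gamma\qquad(x\in\Omega,\ 0<r\le\operatorname{diam}\Omega).$$

**Remark 2.1** SGDP for a single problem does not imply continuity. A constant function on $[0,1]$ has SGDP of every order, but its solution set collapses to a point under any nonzero linear perturbation.

## 3 Hölder continuity of the solution and optimal value mappings

**Theorem 3.1** *For a problem $(f,\Phi)$ and an integer $k\ge1$, the following are equivalent:*

(i) *for some $\delta>0$, one of the mappings $h\mapsto S(f+he)$ and $h\mapsto WS(f+he)$ is $d_H$-continuous on the ball $\|h\|_k<\delta$ of $C^k(\Omega)$;*

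(ii) *there are $\delta,c>0$ such that $u_g(x)\ge c\,d(x,WS(g))^k$ for all $g\in\mathcal N_k(\delta)$ and $x\in\Phi$;*

(iii) *there are $\delta,L>0$ such that, for every $g\in\mathcal N_k(\delta)$ and every problem $(g',\Phi')$ that is $(a,b)$-close to $(g,\Phi)$,*
$$d_H\big(S(g',\Phi'),S(g,\Phi)\big)\le a+Lb^{1/k},$$
*and the same estimate holds for $WS$.*

*Proof* (i)⇒(ii). Let $\Sigma\in\{S,WS\}$ be the continuous mapping. Take $g\in\mathcal N_k(\delta/2)$ and $x\in\Phi$ with $r=d(x,WS(g))>0$. Put
$$g_t=g-t\chi_{x,r/2}\,e,\qquad 0\le t\le\tau:=\frac{\delta}{2\Gamma}\Big(\frac r2\Big)^k .$$
Then $g_t\in\mathcal N_k(\delta)$.

Let $z\in\Phi$ satisfy $r/2\le|z-x|<r$. Since $z\notin WS(g)$, some $y\in\Phi$ satisfies $g_t(y)\le g(y)<g(z)=g_t(z)$. So $z\notin WS(g_t)$. Consequently the continuous function $t\mapsto d(x,\Sigma(g_t))$ takes no value in $[r/2,r)$. It is at least $r$ at $t=0$, and therefore also at $t=\tau$.

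By (DP) there is $z\in S(g_\tau)$ with $g_\tau(z)\le g_\tau(x)$. As $|z-x|\ge r$, this reads $g(z)\le g(x)-\tau e$. Thus $u_g(x)\ge\tau$.

(ii)⇒(iii). Let $g\in\mathcal N_k(\delta/2)$. If $x'\in WS(g',\Phi')$ has the partner $x$, then passing to partners gives $u_g(x)\le2b$. Hence
$$d\big(x',WS(g)\big)\le a+(2b/c)^{1/k}. \tag{3.1}$$

For the opposite estimate, put $c_1=\min\{\delta/(2\Gamma),c2^{-k}\}$. We claim that for each $x\in WS(g)$ and $0<\rho\le\operatorname{diam}\Omega$ there is $z\in\Phi$ such that
$$|z-x|\le\rho/2,\qquad \xi\big(g(y)-g(z)\big)\ge c_1\rho^k\quad\text{whenever }y\in\Phi,\ |y-x|\ge\rho. \tag{3.2}$$
Indeed, $\tilde g=g+c_1\rho^k\chi_{x,\rho}e$ belongs to $\mathcal N_k(\delta)$, and $u_{\tilde g}(x)\le c_1\rho^k$. By (ii) there is $z\in WS(\tilde g)$ with $|z-x|\le\rho/2$. The inequality $\xi(\tilde g(y)-\tilde g(z))\ge0$ gives (3.2).

Suppose that $c_1\rho^k>2b$. Let $z'$ be a partner of $z$, choose $y'\in S(g',\Phi')$ with $g'(y')\le g'(z')$, and let $y$ be a partner of $y'$. Then $\xi(g(y)-g(z))\le2b$, so $|y-x|<\rho$. Hence $d(x,S(g',\Phi'))\le a+\rho$. This bound is trivial for $\rho>\operatorname{diam}\Omega$, so
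$$d\big(x,S(g',\Phi')\big)\le a+(2b/c_1)^{1/k}. \tag{3.3}$$
Taking $(g',\Phi')=(g,\Phi)$ shows that $S(g)$ is dense in $WS(g)$. Now (3.1) and (3.3) give (iii).

(iii)⇒(i). Take $\Phi'=\Phi$ and $a=0$. □

Consider now the parametric problem of [5], with objective $f(\cdot,\lambda)$ and nonempty compact feasible set $\Phi(\mu)\subset\Omega$. Let $(f,\Phi)$ correspond to $(\lambda_0,\mu_0)$.

**Corollary 3.1** *Let $(f,\Phi)$ satisfy Theorem 3.1(i). Assume that each $f(\cdot,\lambda)$ is Hölder of order $\gamma$ on $\Omega$ with constant $m_f$, and that*
$$d_H(\Phi(\mu),\Phi)\le h_\Phi\|\mu-\mu_0\|^\alpha,\qquad \sup_{x\in\Omega}\|f(x,\lambda)-f(x)\|\le n_f\|\lambda-\lambda_0\|^\theta .$$
*Then*
$$d_H\big(S(\lambda,\mu),S\big)\le\Delta:=h_\Phi\|\mu-\mu_0\|^\alpha+L\big(m_fh_\Phi^\gamma\|\mu-\mu_0\|^{\alpha\gamma}+n_f\|\lambda-\lambda_0\|^\theta\big)^{1/k},$$
*and $d_H(V(\lambda,\mu),V)\le m_f\Delta^\gamma+n_f\|\lambda-\lambda_0\|^\theta$. The same holds for weak solutions and weak optimal values.*

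*Proof* Apply Theorem 3.1(iii) with $a=h_\Phi\|\mu-\mu_0\|^\alpha$ and $b=m_fa^\gamma+n_f\|\lambda-\lambda_0\|^\theta$, and then take images. □

The next example shows that, for $k=2$, the order $1/2$ cannot be improved even along a line of smooth perturbations.

**Example 3.1** Let $C=\mathbb R^3_+$ and $e=(1,1,1)$. Let $\Phi$ consist of two disjoint plane discs, whose points we write as $(p,i)$ with $|p|\le2$ and $i\in\{0,1\}$. Let $J$ map $\mathbb R^2$ linearly onto $e^\perp$, so that $\xi(Jp)\ge c_0|p|$ for some $c_0>0$. For small $\varepsilon>0$ put
$$f(p,i)=Jp+i\varepsilon\psi(p)e,\qquad \psi(p)=|p|^4-p_1^2+p_2^2 .$$
For small $\delta$, each $g\in\mathcal N_2(\delta)$ has the form $Jp+\tau_i(p)e$ with $\operatorname{Lip}\tau_i<c_0$. Hence $(p,i)\in WS(g)$ if and only if $\tau_i(p)\le\tau_{1-i}(p)$.

The zeros of $\psi$ are interior to the disc, and the only critical one is a nondegenerate saddle. So $\tau_1-\tau_0$ takes both signs near each of its zeros, and $WS$ is continuous on $\mathcal N_2(\delta)$. However, if $te$ is added to $f$ on the disc $i=1$, the distance from the weak solution $(0,1)$ to the new weak solution set is of order $\sqrt t$.

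We next compare strong domination with the absence of ties.

**Theorem 3.2** *For a problem $(f,\Phi)$, the following are equivalent:*

(i) *for some $\delta,\beta,c>0$, every $g\in\mathcal N_2(\delta)$ has SGDP on $WS$ of order $\beta$ with constant $c$;*

(ii) *for some $\delta>0$, no $g\in\mathcal N_2(\delta)$ has a tie;*

(iii) *for some $\delta,c>0$, every $g\in\mathcal N_2(\delta)$ has quadratic growth and SGDP on $S$ of order two, both with constant $c$.*

*The constants in* (iii) *depend only on $\Omega$ and on the radius in* (ii). *Under* (iii), *for all $g\in\mathcal N_2(\delta)$ and all $g'$ with $g'-g$ Lipschitz,*
$$d_H\big(S(g'),S(g)\big)\le c^{-1}\operatorname{Lip}(g'-g), \tag{3.4}$$
*and the same estimate holds for $WS$.*

*Proof* (i)⇒(ii). Suppose that $g\in\mathcal N_2(\delta)$ has a tie $(x,y)$. Put $r=|y-x|$ and $g_t=g+t\chi_{x,r}e$ for small $t>0$. By SGDP there is $x_t\in WS(g_t)$ with $g_t(x_t)+c|x_t-x|^\beta e\le g_t(x)$. Since $x\in WS(g)$,
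$$c|x_t-x|^\beta\le t\big(1-\chi_{x,r}(x_t)\big).$$
So $x_t\to x$ as $t\to0$. The right side then vanishes for small $t$, and $x_t=x$. This contradicts $g_t(y)=g(y)\le g(x)<g_t(x)$.

(ii)⇒(iii). Let $g\in\mathcal N_2(\delta/2)$, $x\in WS(g)$, $y\in\Phi$ and $r=|y-x|>0$. The function $\phi=\xi(g(\cdot)-g(x))$ is positive on $\Phi\setminus\{x\}$. Thus $\chi_{y,r/2}/\phi$ attains a positive maximum $1/t$ on this set, at a point $z$. Then $(x,z)$ is a tie for $g-t\chi_{y,r/2}e$, so $4\Gamma t/r^2>\delta/2$. It follows that
$$\phi(y)\ge t\ge c_2r^2,\qquad c_2=\delta/(8\Gamma).$$
This is quadratic growth.

Now let $g\in\mathcal N_2(\delta/4)$, $x\in\Phi$ and $\varepsilon=c_2/3$. Then $\tilde g=g+\varepsilon|\cdot-x|^2e$ belongs to $\mathcal N_2(\delta/2)$. By (DP) there are $x_1\in S(\tilde g)$ and $x_0\in S(g)$ with
$$g(x_0)\le g(x_1)\le g(x)-\varepsilon|x_1-x|^2e .$$
Quadratic growth of $\tilde g$ at $x_1$ gives
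$$3|x_0-x_1|^2\le|x_0-x|^2-|x_1-x|^2\le|x_0-x_1|^2+2|x_0-x_1||x_1-x| .$$
Hence $|x_0-x|\le2|x_1-x|$, and SGDP of order two holds with constant $\varepsilon/4$.

The implication (iii)⇒(i) is immediate.

To prove (3.4), let $\ell=\operatorname{Lip}(g'-g)$. If $x\in WS(g')$ and $x_0\in S(g)$ is given by SGDP, then
$$0\le\xi\big(g'(x_0)-g'(x)\big)\le\ell|x-x_0|-c|x-x_0|^2 .$$
If $x\in WS(g)$, choose $y\in S(g')$ with $g'(y)\le g'(x)$. Then $c|y-x|^2\le\xi(g(y)-g(x))\le\ell|y-x|$. Both distances are therefore at most $\ell/c$. □

## 4 Strong domination for smooth programs

From now on $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $\xi(y)=\max_iy_i$. Inequalities between vectors are componentwise.

A *program* is a mapping $F\in C^2(\Omega,\mathbb R^{m+p})$, $p\ge0$. Its objective is $(F_1,\dots,F_m)$ and its feasible set is $\{x\in\Omega:F_j(x)\le0\text{ for }j>m\}$. We make the following assumption, which contains the Mangasarian-Fromovitz condition.

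(A) The feasible set is nonempty. Each $x\in WS(F)$ lies in $\operatorname{int}\Omega$ and admits a vector $v$ with $\nabla F_j(x)v<0$ for all constraints $j$ active at $x$.

Let $N(x)$ consist of $1,\dots,m$ and the indices of the active constraints. Define
$$M(x)=\Big\{\nu\in\mathbb R_+^{N(x)}:\ \sum_i\nu_i=1,\ \sum_i\nu_i\nabla F_i(x)=0\Big\}.$$
We use a standard consequence of linear programming duality. For a matrix $A$ and a vector $b$,
$$\exists v:\ Av+b<0\quad\Longleftrightarrow\quad \nu\cdot b<0\ \text{ whenever }\nu\ge0,\ \nu\ne0,\ A^{T}\nu=0. \tag{4.1}$$
With $b=0$, it shows that $M(x)\ne\emptyset$ for $x\in WS(F)$. By (A), $\sum_{i\le m}\nu_i>0$ on $M(x)$.

The *second-order condition* at $x\in WS(F)$ is the following.

(SOC) For every $\nu\in M(x)$ and every $d\ne0$ such that
$$\nabla F_i(x)d\le0\quad(i\le m),\qquad \nabla F_j(x)d=0\quad(j>m,\ \nu_j>0),$$
one has $\sum_i\nu_i\nabla^2F_i(x)(d,d)>0$.

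**Theorem 4.1** *For a program $F$ satisfying* (A), *the following are equivalent:*

(i) *for some $k\ge2$ and $\delta,\beta,c>0$, every program $F+H$ with $H\in C^k$ and $\|H\|_k<\delta$ has SGDP on $WS$ of order $\beta$ with constant $c$;*

(ii) *for some $\delta>0$, no program $F+q$, where $q$ is a polynomial mapping of degree at most two with $\|q\|_2<\delta$, has a tie;*

(iii) *all programs in a $C^2$-neighborhood of $F$ have quadratic growth and SGDP on $S$ of order two, with a common constant;*

(iv) *$F$ has no tie, and* (SOC) *holds at every $x\in WS(F)$.*

The main step is (ii)⇒(iv). We need three lemmas.

**Lemma 4.1** *Let $G$ satisfy* (A). *If $G^l\to G$ uniformly, $x_l\in WS(G^l)$ and $x_l\to x$, then $x\in WS(G)$. Consequently* (A) *holds on a $C^2$-neighborhood of $G$.*

*Proof* The point $x$ is feasible for $G$. If it is strictly dominated, then by (DP) it is strictly dominated by a solution. By (A), it is then strictly dominated by a point that satisfies all constraints strictly. For large $l$, that point is feasible for $G^l$ and strictly dominates $x_l$, which is impossible.

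The last assertion follows by compactness, since the strict inequalities in (A) persist under small perturbations. □

Under (ii), we shrink $\delta$ so that all the programs in (ii) satisfy (A). Let $\mathcal Q$ be the family of those with $\|q\|_2<\delta/2$.

**Lemma 4.2** *Under Theorem 4.1*(ii), *every $G\in\mathcal Q$ has quadratic growth with constant $c=\delta/(2\Gamma)$.*

*Proof* Consider pairs $(G,x)$ with $G\in\mathcal Q$ and $x\in WS(G)$. For such a pair write $N=N(x)$, and let $A$ be the matrix with rows $A_i=\nabla G_i(x)$, $i\in N$. Call the pair *regular* if $M(x)$ contains a vector $\nu>0$ and either $\ker A=\{0\}$ or $\operatorname{rank}A=|N|-1$.

*Step 1. Regular pairs are dense among all pairs.*

In a nonempty relatively open set of pairs, choose a pair with $|N|$ minimal and, subject to this, with $\operatorname{rank}A$ maximal. Normalize $x=0$ and $G_i(0)=0$ for $i\in N$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^N$ and $T=I-s\mathbf 1\mathbf 1^T$. For small $s>0$, the matrix $T^{-1}$ has positive entries.

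For small $\varepsilon>0$, replace $G_N=(G_i)_{i\in N}$ by
$$\hat G_N(z)=G_N(z)+\big(2\varepsilon|z|^2-s\mathbf 1^TAz\big)\mathbf 1 .$$
If $s$ is small compared with $\varepsilon$, then $\hat G_N(z)\ge TG_N(z)+\varepsilon|z|^2\mathbf 1$ on $\Omega$. Let $z$ satisfy the constraints outside $N$. Then $TG_N(z)<0$ is impossible, because it would give $G_N(z)<0$. Hence
$$\max_{i\in N}\hat G_i(z)\ge\varepsilon|z|^2 \tag{4.2}$$
for these $z$, and $0\in WS(\hat G)$. The new matrix is $TA$. It has the same rank as $A$, and $T^{-1}\nu$, normalized, is a positive multiplier for any old multiplier $\nu$. Rename $\hat G$ and $TA$ as $G$ and $A$.

Let $B:\mathbb R^n\to\mathbb R^N$ be linear, and form $G^t$ by adding $tB$ to $G_N$. By (DP) there is $x_t\in S(G^t)$ with $G^t(x_t)\le0$. By (4.2), $x_t=O(t)$, so $x_t/t\to z$ along a sequence $t\downarrow0$. We have $Az\le0$, and the positive multiplier forces $Az=0$.

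By the extremal choice, the index set at $x_t$ is $N$, and the matrix
$$A_t=\nabla G^t_N(x_t)=A+tE+o(t),\qquad E=B+\nabla^2G_N(0)(z,\cdot),$$
has rank at most $\operatorname{rank}A$. This implies $E(\ker A)\subset\operatorname{im}A$. Indeed, if $d\in\ker A$ and $Ed\notin\operatorname{im}A$, then $A_td/t\to Ed$ would increase the rank.

As $B$ was arbitrary, the linear mapping
$$\ker A\longrightarrow\operatorname{Hom}\big(\ker A,\ \mathbb R^N/\operatorname{im}A\big),\qquad z\mapsto\nabla^2G_N(0)(z,\cdot),$$
is onto. Comparing dimensions gives $\ker A=\{0\}$ or $\operatorname{codim}\operatorname{im}A\le1$. Since a multiplier exists, this codimension is at least one. So the pair is regular.

*Step 2. Growth at regular pairs.*

Let $s$ be the largest number in $[0,c]$ such that $x$ remains a weak solution when $s|\cdot-x|^2$ is subtracted from every objective. We must show that $s=c$. Suppose that $s<c$, and call the resulting program $G$ again. Its matrix $A$ is unchanged. As it has no tie, $x$ is the only minimizer of
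$$\phi(y)=\max_{i\le m}\big(G_i(y)-G_i(x)\big)$$
on its feasible set $\Phi$. We show that $\phi\ge\varepsilon|\cdot-x|^2$ on $\Phi$ for some $\varepsilon>0$, which contradicts the choice of $s$.

If $\ker A=\{0\}$, the positive multiplier shows that $Ad\le0$ only for $d=0$. Thus $\phi$ grows at least linearly on $\Phi$ near $x$, and the claim follows.

Let $\operatorname{rank}A=|N|-1$, so that $M(x)=\{\nu\}$ with $\nu>0$. For $z\in\Omega$, let $y$ minimize $\phi-\varepsilon|\cdot-z|^2$ on $\Phi$. As $\varepsilon\to0$, we have $y\to x$ uniformly in $z$. By (4.1), $y$ has a normalized multiplier supported on the active constraints and on the objectives that attain the maximum in $\phi(y)$. This multiplier tends to $\nu$. Hence, for small $\varepsilon$, all objectives attain the maximum.

Two distinct minimizers would therefore form a tie for the program with objectives $G_i-\varepsilon|\cdot-z|^2$. For $\varepsilon<c-s$ this is excluded by (ii). So the minimizer $y(z)$ is unique, and hence continuous in $z$. Brouwer's theorem gives $z=y(z)$, that is,
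$$\phi(y)\ge\phi(z)+\varepsilon|y-z|^2\qquad(y\in\Phi).$$
Then $z$ minimizes $\phi$, so $z=x$, and the claim follows.

*Step 3. General pairs.*

Approximate $(G,x)$ by regular pairs $(G^l,x_l)$. Apply Lemma 4.1 to the programs obtained from $G^l$ by subtracting $c|\cdot-x_l|^2$ from the objectives. This gives (2.1) at $x$. □

Now fix a weak solution of $F$, translate it to $0$, and normalize the objectives to vanish there. Write $N=N(0)$, $A=\nabla F_N(0)$, $Q(z,z')=\frac12\nabla^2F_N(0)(z,z')$ and $Q(z)=Q(z,z)$. Let
$$\kappa=\min_{\nu\in M(0)}\sum_{i\le m}\nu_i>0 .$$
For a set $R$ of active constraints, which are going to be relaxed, define
$$M_R=\{\nu\in M(0):\nu_j=0\ (j\in R)\},\qquad \sigma_R(b)=\max_{\nu\in M_R}\nu\cdot b,$$
$$K_R=\{z:A_iz\le0\ (i\in N\setminus R)\},\qquad P_R=\{z\in K_R:A_jz\le1\ (j\in R)\}.$$

**Lemma 4.3** *Assume Theorem 4.1*(ii), *and let $M_R\ne\emptyset$. Let $B:\mathbb R^n\to\mathbb R^N$ be linear, and put $\varphi(z)=\sigma_R(Q(z)+Bz)$. If $\varphi\ge0$ on $P_R$, then $\varphi(z)\ge c\kappa|z|^2$ on $P_R$.*

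*Proof* Fix a small $\varepsilon>0$. Leave the components outside $N$ unchanged, and put
$$F^t_i(z)=F_i(z)+tB_iz+\varepsilon|z|^2-t\,1_{i\in R}\qquad(i\in N).$$
For small $t>0$, we have $F^t\in\mathcal Q$ and the point $0$ is feasible. By (DP) there is $x_t\in S(F^t)$ with $F^t(x_t)\le0$. Any cluster point $\bar x$ as $t\downarrow0$ is feasible for $F$ and has objective vector at most $-\varepsilon|\bar x|^2e$. Hence $x_t\to0$.

We claim that $x_t=o(t)$. Otherwise, along a sequence, $t/|x_t|\to\tau\in[0,\infty)$ and $x_t/|x_t|\to d$. Dividing $F^t_N(x_t)\le0$ by $|x_t|$ shows that $d/\tau'\in P_R$ for every $\tau'>\tau$. Thus $\sigma_R(Q(d)+\tau'Bd)\ge0$ for these $\tau'$. On the other hand, multiplying by $\nu\in M_R$ and dividing by $|x_t|^2$ gives $\sigma_R(Q(d)+\tau Bd)\le-\varepsilon$. Letting $\tau'\downarrow\tau$ yields a contradiction.

Let $z\in P_R$ satisfy $A_jz<1$ for $j\in R$. Such points are dense in $P_R$. Let $\eta>(\varphi(z)+\varepsilon|z|^2)/\kappa$. By (4.1) there is $v$ with
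$$A_iv+Q_i(z)+B_iz+\varepsilon|z|^2<\eta\,1_{i\le m}\qquad(i\in N\setminus R).$$
Put $y_t=x_t+tz+t^2v$. Since $x_t=o(t)$, Taylor's formula gives, for small $t$,
$$F^t_i(y_t)-F^t_i(x_t)<\eta t^2\,1_{i\le m}\quad(i\in N\setminus R),\qquad F^t_j(y_t)=t(A_jz-1)+o(t)<0\quad(j\in R).$$
So $y_t$ is feasible for $F^t$, and Lemma 4.2 gives $c|y_t-x_t|^2\le\eta t^2$. Hence $c|z|^2\le\eta$. Let $\eta$ decrease to its lower bound, and then let $\varepsilon\to0$. □

*Proof of Theorem 4.1* The implication (iii)⇒(i) is immediate. For (i)⇒(ii), repeat the first part of the proof of Theorem 3.2. It uses only small multiples of one fixed $C^\infty$ function, so it works for every $k$.

(ii)⇒(iv). We show that, whenever $M_R\ne\emptyset$,
$$\nu\cdot Q(d)>0\qquad\text{for all }\nu\in M_R,\ d\in K_R\setminus\{0\}. \tag{4.3}$$
Given $\nu\in M(0)$, the choice $R=\{j\in N:j>m,\ \nu_j=0\}$ then yields (SOC). Put $\ell(z)=-\sum_{i\in N\setminus R}A_iz$, which is nonnegative on $K_R$.

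*Step 1. If $\sigma_R(Q(z))\ge0$ on $K_R$, then* (4.3) *holds for $R$.*

Lemma 4.3 with $B=0$ and homogeneity give $\sigma_R(Q(z))\ge c\kappa|z|^2$ on $K_R$. Suppose that $\nu\cdot Q(d)\le0$ for some $\nu$ and $d$ as in (4.3). The function $\psi(z)=\sigma_R(Q(z)-Q(d))$ is coercive on $K_R$, and $\psi(d)=0\le\psi(0)$. So it has a minimizer $y\ne0$ on $K_R$. By subadditivity,
$$\sigma_R\big(Q(z)-Q(y)\big)\ge\psi(z)-\psi(y)\ge0\qquad(z\in K_R).$$
By homogeneity, $\sigma_R(Q(z)-sQ(y))\ge0$ for all $s\ge0$ and $z\in K_R$. We may therefore rescale $y$ so that $2y\in P_R$.

If $\ell(y)>0$, take $Bz=-\ell(z)Q(y)/\ell(y)$. Then $\varphi\ge0$ on $P_R$ and $\varphi(y)=0$.

If $\ell(y)=0$, then $K_R-y=K_R$. Take $Bz=-2Q(y,z)$. Then $\varphi(z)=\sigma_R(Q(z-y)-Q(y))\ge0$ on $P_R$, and $\varphi(2y)=0$.

Both cases contradict Lemma 4.3.

*Step 2. Induction on $|R|$.*

Let $R=\emptyset$. If $z\in K_R$ and $\sigma_R(Q(z))<0$, then (4.1) gives $v$ with $F_N(tz+t^2v)<0$ for small $t>0$. This contradicts $0\in WS(F)$, so Step 1 applies.

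Now let $j\in R$ and $R'=R\setminus\{j\}$. Since $M_R\subset M_{R'}$, the induction hypothesis gives $\sigma_R(Q(z))>0$ for all nonzero $z\in K_{R'}\cup(-K_{R'})$. Consider the closed cone
$$Z=\{z\in K_R:\sigma_R(Q(z))\le0\}.$$
A nonzero $z\in Z$ has $A_jz>0$, since otherwise $z\in K_{R'}$. It also has $\ell(z)>0$, since otherwise $-z\in K_{R'}$. Thus $A_jz$ and $\ell(z)$ are bounded below on $Z$ by a positive multiple of $|z|$. It follows that $Z\cap P_R$ is compact, and that $-\sigma_R(Q(z))/\ell(z)$, extended by $0$ at the origin, is continuous on it.

Suppose that $\sigma_R\circ Q$ is negative somewhere on $K_R$. Then this quotient attains a maximum $s>0$ on $Z\cap P_R$ at some $y\ne0$. For $Bz=s\ell(z)\mathbf 1$, we get $\varphi=\sigma_R\circ Q+s\ell\ge0$ on $P_R$ and $\varphi(y)=0$. This contradicts Lemma 4.3. Hence Step 1 applies again, and (4.3) is proved.

(iv)⇒(iii). By Theorem 3.2, it suffices to exclude ties on a $C^2$-neighborhood of $F$. Suppose that $F^l\to F$ in $C^2$ and that $F^l$ has a tie $(x_l,y_l)$. Pass to a subsequence with $x_l\to x$ and $y_l\to y$. Lemma 4.1 gives $x\in WS(F)$, and $y=x$ because $F$ has no tie.

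Put $s_l=|y_l-x_l|$. We may assume that $(y_l-x_l)/s_l\to d$, and that multipliers $\nu^l$ of $F^l$ at $x_l$ converge to $\nu\in M(x)$. Then $\nabla F_i(x)d\le0$ whenever $i\le m$ or $\nu_i>0$. The multiplier equation forces equality when $\nu_i>0$. Moreover,
$$0\ge\sum_i\nu_i^l\big(F_i^l(y_l)-F_i^l(x_l)\big)=\frac{s_l^2}{2}\Big(\sum_i\nu_i\nabla^2F_i(x)(d,d)+o(1)\Big),$$
which contradicts (SOC). □

For convex programs, robust continuity alone forces strong domination.

**Theorem 4.2** *Let $F$ satisfy* (A), *and let all $F_i$ be convex. Then the conditions of Theorem 4.1 are equivalent to each of the following:*

(v) *on a $C^2$-neighborhood of $F$, which includes nonconvex programs, $WS$ is $d_H$-continuous in the objective for fixed constraints;*

(vi) (SOC) *holds at every $x\in WS(F)$.*

*Proof* Theorem 4.1(iii) implies (v) by (3.4).

(v)⇒(vi). Suppose that (SOC) fails at $x$ for a multiplier $\nu$ and a unit vector $d$. By the multiplier equation and convexity,
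$$\nabla F_i(x)d=0,\qquad \nabla^2F_i(x)d=0\qquad\text{whenever }\nu_i>0. \tag{4.4}$$
For a small $\varepsilon>0$, modify the components $i\in N(x)$ with $\nu_i=0$. Subtract $\varepsilon\, d\cdot(\,\cdot-x)$ from each such objective, and subtract $\varepsilon$ from each such constraint. Call the new program $G$. The convex function $\sum_i\nu_iF_i$ is unchanged and is minimal at $x$, so $x\in WS(G)$.

By (v) and the proof of Theorem 3.1, property (3.2) holds for $G$ with $k=2$. For small $\rho$, let $z$ be the point it provides. Scale the vector $v$ in (A) so that $\nabla F_i(x)v<c_1$ for $i\le m$, and put $y=z+2\rho d+\rho^2v$. Then $|y-x|\ge\rho$. By (4.4),
$$G_i(y)-G_i(z)=\rho^2\nabla F_i(x)v+o(\rho^2)\qquad(\nu_i>0).$$
The other constraints of $G$ are inactive near $x$. The other objectives satisfy $G_i(y)-G_i(z)\le-2\varepsilon\rho+O(\rho^2)$. Thus $y$ is feasible and $\max_{i\le m}(G_i(y)-G_i(z))<c_1\rho^2$, contrary to (3.2).

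(vi)⇒Theorem 4.1(iv). Suppose that $(x,y)$ is a tie. Put $d=y-x$ and take $\nu\in M(x)$. By convexity, $\nabla F_i(x)d\le0$ for $i\in N(x)$, with equality when $\nu_i>0$. The function $\sum_i\nu_iF_i$ is minimal at both $x$ and $y$, so it is constant on $[x,y]$. This contradicts (SOC). □

**Example 4.1** (a) Condition (SOC) must be checked for every multiplier. For $f(x)=(x^2,x^4)$ on $[-1,1]$, we have $WS=\{0\}$, quadratic growth, and SGDP of order four. But (SOC) fails for $\nu=(0,1)$, so SGDP is not robust for any order.

(b) Convexity is not needed for Theorem 4.1(iv). Let
$$f(x)=(x_1^2+x_2^2+4x_1x_2,\,-x_1,\,-x_2),\qquad F_4(x)=|x|^2-1,$$
and let $\Omega$ be the disc of radius two about the origin. Every direction in (SOC) satisfies $d\ge0$, and every multiplier has $\nu_1+\nu_4>0$. So (SOC) holds. If $(x,y)$ were a tie, the midpoint of $[x,y]$, moved slightly in the direction $(1,1)$, would strictly dominate $x$. Hence SGDP of order two is robust, although $f_1$ is indefinite.

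## 5 Lipschitz continuity of the solution mappings for smooth problems

A nonconvex problem can be Lipschitz stable in the presence of ties. In this section $\Phi$ is fixed, $f\in C^2(\Omega,\mathbb R^m)$, and we assume:

(B) every $x\in WS(f)$ lies in $\operatorname{int}\Phi$ and satisfies $\operatorname{rank}\nabla f(x)=m-1$.

Then $M(x)$ consists of one vector $\nu_x$. Write $H_x=\nabla^2(\nu_x\cdot f)(x)$.

**Theorem 5.1** *Under* (B), *the following are equivalent:*

(i) *there is $L$ such that $d(x,WS(g))\le L\|g-f\|_1$ for all $x\in WS(f)$ and all $g$ in a $C^2$-neighborhood of $f$;*

(ii) *$WS$ is Lipschitz from $\|\cdot\|_2$ to $d_H$ on a $C^2$-neighborhood of $f$;*

(iii) *$S$ and $WS$ are Lipschitz from $\|\cdot\|_1$ to $d_H$ on a $C^2$-neighborhood of $f$;*

(iv) *at every $x\in WS(f)$, the form $H_x$ is positive definite on $\ker\nabla f(x)$, and there are $w\in\mathbb R^n$ and $\eta\in\mathbb R^m$, $\eta>0$, such that*
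$$H_xw+\nabla f(x)^T\eta=0,\qquad \nu_y\cdot\nabla f(x)w<0\ \text{ for every tie }(x,y). \tag{5.1}$$

*Proof* Clearly (iii) implies (i) and (ii).

Assume (i) or (ii), and fix $x\in WS(f)$. Suppose that $H_x(d,d)\le0$ for a unit vector $d\in\ker\nabla f(x)$. Put
$$g_\rho=f-\varepsilon|\cdot-x|^2\chi_{x,\rho}\,e .$$
The norms of $g_\rho-f$ in $C^2$, $C^1$ and $C^0$ are $O(\varepsilon)$, $O(\varepsilon\rho)$ and $O(\varepsilon\rho^2)$, respectively. Fix a sufficiently small $\varepsilon>0$. By (i), or by (ii) and Theorem 3.1, there is $x_\rho\in WS(g_\rho)$ with $|x_\rho-x|<\rho/2$.

As $\rho\to0$, the matrices $\nabla g_\rho(x_\rho)$ tend to $\nabla f(x)$. They admit multipliers, so they eventually have rank $m-1$. Hence their multipliers $\nu_\rho$ tend to $\nu_x$, and their kernels contain vectors $d_\rho\to d$. Therefore
$$\nu_\rho\cdot\nabla^2g_\rho(x_\rho)(d_\rho,d_\rho)\to H_x(d,d)-2\varepsilon<0 .$$
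For small $\rho$, (4.1) gives $v$ such that $x_\rho+sd_\rho+s^2v$ strictly dominates $x_\rho$ for small $s>0$. This contradiction proves positive definiteness.

To obtain (5.1), put
$$h(z)=e\cdot\big(f(z)-f(x)\big)-|z-x|^2,\qquad g_t=f+the .$$
By (i) or (ii), there are $x_t\in WS(g_t)$ with $(x_t-x)/t\to w$ along a sequence $t\downarrow0$. Their multipliers $\nu_t$ tend to $\nu_x$ and satisfy $\nabla f(x_t)^T\nu_t+t\nabla h(x_t)=0$. Dividing by $t$ gives
$$\nabla f(x)^T\frac{\nu_t-\nu_x}{t}+H_xw+\nabla f(x)^Te\to0 .$$
The mapping $\nabla f(x)^T$ is injective on $e^\perp$. So $(\nu_t-\nu_x)/t$ converges to a vector $\dot\nu$, and $\dot\nu_i\ge0$ wherever $(\nu_x)_i=0$. For large $s$, the vector $\eta=\dot\nu+e+s\nu_x$ is positive and satisfies the equation in (5.1).

Let $(x,y)$ be a tie. Then $h(y)<0=h(x)$. If $\nu_y\cdot\nabla f(x)w\ge0$, then (4.1) gives $v$ with $\nabla f(y)v+h(y)e-\nabla f(x)w<0$. It follows that $g_t(y+tv)<g_t(x_t)$ for small $t$ in the sequence, which is impossible. This proves (iv).

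(iv)⇒(iii). If (iii) fails, there are $g_l,g_l'\to f$ in $C^2$ and $x_l\in WS(g_l)$ with
$$r_l:=d\big(x_l,S(g_l')\big)>l\operatorname{Lip}(g_l'-g_l).$$
We may assume that $x_l\to x\in WS(f)$. Take $w$ and $\eta$ from (5.1), and put $t_l=r_l/\sqrt l$ and $z_l=x_l+t_lw$. For large $l$ we have $z_l\in\Phi$. By (DP), choose $y_l\in S(g_l')$ with $g_l'(y_l)\le g_l'(z_l)$. With $d_l=y_l-z_l$ and $s_l=|d_l|\ge r_l-t_l|w|$, we obtain
$$t_l=o(s_l),\qquad g_l(y_l)-g_l(z_l)\le o(t_ls_l)e. \tag{5.2}$$
Pass to a subsequence with $y_l\to y$ and $d_l/s_l\to d$. Then $f(y)\le f(x)$.

*Case 1: $y\ne x$.* Then $(x,y)$ is a tie. By (5.1) and (4.1) there is $v$ with $\nabla f(y)v+\nabla f(x)w<0$. By (5.2),
$$g_l(y_l+t_lv)-g_l(x_l)\le t_l\big(\nabla f(y)v+\nabla f(x)w+o(1)\big)<0 .$$
Since $y\in\operatorname{int}\Phi$, this contradicts $x_l\in WS(g_l)$.

*Case 2: $y=x$.* Then (5.2) gives $\nabla f(x)d\le0$. Expanding the mixed difference of $g_l$ with increments $t_lw$ and $d_l$, and using (5.2), we get
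$$g_l(x_l+d_l)-g_l(x_l)\le-t_ls_l\big(\nabla^2f(x)(w,d)+o(1)\big). \tag{5.3}$$

If $\nabla f(x)d\ne0$, then $H_x(w,d)=-\eta\cdot\nabla f(x)d>0$. By (4.1) there is $v$ with $\nabla f(x)v-\nabla^2f(x)(w,d)<0$. Then (5.3) shows that $x_l+d_l+t_ls_lv$ strictly dominates $x_l$, a contradiction.

If $\nabla f(x)d=0$, multiply (5.3) by a multiplier of $g_l$ at $x_l$. These multipliers tend to $\nu_x$, so
$$\tfrac12s_l^2\big(H_x(d,d)+o(1)\big)\le O(t_ls_l)=o(s_l^2).$$
This contradicts the positive definiteness in (iv). □

**Example 5.1** Let $\Phi\subset\mathbb R$ consist of two disjoint copies of $[-1,2]$, with coordinates $s$ and $s'$. Put
$$f(s)=\big(s^2,(s-1)^2\big),\qquad f(s')=\big(s'^2+\tfrac12,(s'-1)^2-\tfrac12\big).$$
The weak solutions are $s\in[0,\frac34]$ and $s'\in[\frac14,1]$. The only ties are between $s=\frac34$ and $s'=\frac14$. At every weak solution, $H_x=2$ and $\ker\nabla f(x)=\{0\}$. At the two tied points, $w$ can be given either sign and $\nu_y\cdot\nabla f(x)\ne0$. So Theorem 5.1(iv) holds, and $S$ is Lipschitz.

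On the other hand, a point $s$ slightly larger than $\frac34$ is dominated only from the other interval, by a margin that tends to zero as $s\downarrow\frac34$. Hence SGDP fails for every order, and the global theorems of [5] do not apply.

**Remark 5.1** Theorem 5.1 depends on (B). We have not obtained a pointwise characterization of Lipschitz continuity for nonconvex problems with active constraints or with several multipliers. For such problems, Theorem 4.1 and (3.4) give a sufficient condition with respect to perturbations of the objective.
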